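# How much primal information does set partitioning need? A threshold of order 1/k on networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study set partitioning problems whose columns are paths of at most $k$ tasks, starting at sources of an acyclic network of degree at most $d$. Costs and feasibility rules are arbitrary. A hint gives the successor of each task in an optimal solution, and any $t$ prescribed entries are all wrong with probability at most $\varepsilon^t$. Fix $k$ and $d$. If $\varepsilon\le 1/(2^{10}d^4k)$, then with high probability a linear program of polynomial size gives the exact optimal value, and also the optimal solution when it is unique. If $k\ge2400$ and $\varepsilon\ge1200/k$, no polynomial algorithm computes the optimal value unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $d=2$ and independent errors. If $\varepsilon\le1/(2^{15}d^6k^{3/2})$, an optimal solution is found with high probability without assuming uniqueness. When the hint comes from an initial solution, this is done by a polynomial integral simplex algorithm with no branching. That algorithm extends to 0/1 programs of bounded interaction degree.

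**Key Words:** set partitioning, integral simplex, primal information, primal cuts, warm start, algorithms with predictions.

## 1 Introduction

In crew and vehicle scheduling, the Set Partitioning Problem (SPP) asks for a cheapest family of duties that performs every task exactly once. The problem is NP-hard, yet primal algorithms often solve large instances quickly from a good initial schedule.

Rosat, Elhallaoui, Soumis and Lodi [15] measure the quality of such a schedule by its *primal information*, the share of its pairs of consecutive tasks that remain consecutive at the optimum. They generate initial solutions by perturbing an optimal one, and they observe that the Integral Simplex Using Decomposition (ISUD) [19] performs better as this share grows. On their largest instances, primal cuts do not improve the final solution. They attribute this in part to early moves that lead away from the optimum and are hard to undo.

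These observations raise a question on which the approach rests. Does primal information change the complexity of the problem, and if so, how much of it is needed? We study the following form of the question.

> **HINT** Given an instance of SPP, and a guess of the successor of each task in an optimal solution, solve the instance exactly. A small fraction of the guesses are wrong, at unknown random places.

The number of wrong guesses can be linear in the number of tasks, so their locations cannot be enumerated. A wrong guess may belong to a feasible duty, so it need not be recognizable. Moreover, a move that lowers the cost near an error may spread that error.

We show that, for duties of at most $k$ tasks that start at sources of a network of bounded degree, the critical error rate for computing the optimal value has order $1/k$. For duties of length $k$, a small constant number of wrong guesses per duty makes every instance polynomially solvable. A large constant number leaves the problem as hard as NP.

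Section 2 gives the model, reviews earlier work and states the contributions. Section 3 describes the structure of integral directions. Section 4 builds the exact relaxation, and Section 5 the integral simplex algorithm. Section 6 proves the matching hardness result, and Section 7 concludes.

## 2 Literature review and contribution statement

### 2.1 Notations

We consider
$$\min\{\boldsymbol c^T\boldsymbol x \mid \boldsymbol A\boldsymbol x=\boldsymbol 1,\ \boldsymbol x\in\{0,1\}^n\},\tag{SPP}$$
where $\boldsymbol c$ is an integer vector and $\boldsymbol A$ is a 0/1 matrix with distinct columns. Its $m\ge2$ rows form the set $\mathcal R$ of *tasks*. A column is identified with the set of tasks it covers.

**Definition 1** Let $d\ge2$. A *$(k,d)$-instance* is a feasible instance of SPP, together with an acyclic network on $\mathcal R$ whose in-degrees and out-degrees are at most $d$. Every column must be a directed path of at most $k$ tasks that starts at a *source*, that is, a task with no incoming arc.

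The last condition holds when each crew or vehicle has its own row. Nothing is assumed about which paths are columns or about their costs.

A *packing* $U$ is a set of disjoint columns, and $\mathcal R(U)$ is the set of tasks it covers. For $r\in\mathcal R(U)$, let $\sigma_U(r)$ be the successor of $r$ in its column, or $\bot$ if $r$ is last. Every covered task that is not a source has exactly one predecessor in $U$. A *solution* is a packing that covers $\mathcal R$, and we identify it with its incidence vector.

### 2.2 Primal information

A *hint* is a map $\tau:\mathcal R\to\mathcal R\cup\{\bot\}$. The tasks on which a packing disagrees with the hint form the set
$$D(U)=\{r\in\mathcal R(U)\mid\sigma_U(r)\ne\tau(r)\}.$$
Fix an optimal solution $\boldsymbol x^\star$, unknown to the algorithm. The set of *errors* is $E=D(\boldsymbol x^\star)$.

**Definition 2** A random hint has *error rate at most $\varepsilon$* if $\Pr[S\subseteq E]\le\varepsilon^{|S|}$ for every $S\subseteq\mathcal R$.

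The hint may come from a predictor of connections, as in [18]. It may also be the successor map of an initial solution $\boldsymbol x^0$. Then $1-|E|/m$ is the primal information of $\boldsymbol x^0$, up to the treatment of last tasks.

**Remark 1** Definition 2 covers independent errors with arbitrary wrong values. It also covers disjoint pairs of tasks that swap successors independently with probability $\varepsilon^2$. Some assumption on the location of the errors is necessary, because padding a hard instance with isolated tasks makes $|E|/m$ arbitrarily small.

In our positive results, only the network and $\boldsymbol x^\star$ must be fixed before the hint is drawn. The other columns and all costs may depend on the hint, provided that Definition 1 holds and $\boldsymbol x^\star$ remains optimal. In particular, expensive artificial columns may be added to make $\boldsymbol x^0$ feasible, as in [15].

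### 2.3 Primal algorithms, predictions and decoding

Integral simplex methods rest on the quasi-integrality of SPP [17, 2]. Short improving paths exist, but finding an integral improving direction is hard in general. ISUD [19] searches for one by linear programming, and [15] adds *primal cuts*, which are valid inequalities tight at the current solution. The path followed in Section 5 is a parametric path of the same kind as that of the Slim Shadow rule of Black, De Loera, Kafer and Sanità [4]. They bound its number of edges. We bound the size of each edge, which is what allows the path to be followed on an integer hull.

Noisy predictions of an optimal assignment are known to improve approximation ratios [5, 9]. Attias, Gao and Reyzin [1] obtain subexponential time for satisfiability with clauses of bounded length when a large random part of a solution is revealed without error. They also prove conditional hardness when the revealed part is small. We know of no earlier exact polynomial algorithm for arbitrary costs at a constant rate of unflagged errors.

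Definition 2 and the counting of clusters in Lemma 3 come from coding theory [13, 11, 7]. Efficient minimum-weight decoding of general sparse quantum codes at low noise was obtained recently [14]. In decoding, violated parity checks signal the errors. Here an error may be visible only through costs of arbitrary magnitude.

The relaxation of Section 4 combines Sherali–Adams equations [16] with constraints reminiscent of local branching [8]. Its analysis follows the principle that a local proof of identifiability yields an algorithm [3]. Section 6 uses the zero-knowledge proof for 3-colouring [10], secret sharing against probing [12], and the reduction of noisy leakage to random probing [6].

### 2.4 Contribution statement

For fixed $k$ and $d$, we prove the following for $(k,d)$-instances. The first two statements hold with probability at least $1-1/m$.

1. If $\varepsilon\le1/(2^{10}d^4k)$, a relaxation of polynomial size, built from the hint, contains $\boldsymbol x^\star$ and satisfies every primal cut at $\boldsymbol x^\star$. It gives the optimal value, and the optimal solution if that solution is unique (Theorem 1).
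2. If $\varepsilon\le1/(2^{15}d^6k^{3/2})$, an optimal solution is found in polynomial time even when there are ties (Corollary 1). From an initial solution, an integral simplex algorithm does this in at most $|E|$ augmentations (Theorem 2).
3. If $k\ge2400$ and $\varepsilon\ge1200/k$, the optimal value cannot be computed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

Theorem 3 extends the integral simplex algorithm to 0/1 programs in which each variable interacts with a bounded number of others.

## 3 Integral directions and their clusters

### 3.1 Exchanges

Fix a solution $\boldsymbol x$ and call its columns *basic*. For a packing $U$, the set of *changed* tasks is
$$\mathrm{Ch}(U)=\{r\in\mathcal R(U)\mid\sigma_U(r)\ne\sigma_{\boldsymbol x}(r)\}.$$

**Definition 3** A packing $U$ is *compatible* if $\mathcal R(U)$ is a union of basic columns. An *exchange* at $\boldsymbol x$ is an inclusion-minimal nonempty compatible packing $K$ of nonbasic columns. Its direction $\boldsymbol\delta^K$ equals $1$ on $K$, $-1$ on the basic columns inside $\mathcal R(K)$, and $0$ elsewhere.

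The next lemma collects standard facts [17, 2].

**Lemma 1**

*(i) For every solution $\boldsymbol x'$, the nonbasic columns of $\boldsymbol x'$ split into exchanges at $\boldsymbol x$. Adding any subset of their directions to $\boldsymbol x$ gives a solution. Their changed sets partition the tasks on which $\sigma_{\boldsymbol x}$ and $\sigma_{\boldsymbol x'}$ differ.*

*(ii) Every nonbasic column contains a changed task. For an exchange $K$, every basic column inside $\mathcal R(K)$ meets $\mathrm{Ch}(K)$.*

*(iii) The segment from $\boldsymbol x$ to $\boldsymbol x+\boldsymbol\delta^K$ is an edge of the linear relaxation.*

**Proof.** Join a column of $\boldsymbol x\setminus\boldsymbol x'$ to a column of $\boldsymbol x'\setminus\boldsymbol x$ when they intersect. The two sides of each component cover the same tasks, and the exchanges contained in $\boldsymbol x'$ are the $\boldsymbol x'$-sides of the components. This gives (i).

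Two columns that start at the same source are equal if they give the same successor to every task of one of them. This gives (ii).

For (iii), set all variables outside $\boldsymbol x\cup K$ to zero. Each task of $\mathcal R(K)$ is then covered by one basic column and one column of $K$. Since their intersection graph is connected, all columns of $K$ take the same value, so this face is the segment. □

### 3.2 Clusters

Two distinct tasks are *rivals* if they have a common out-neighbour in the network. Two distinct tasks of $\mathcal R(U)$ are *$U$-adjacent* if the column of $U$ covering one of them contains an out-neighbour of the other. In particular, two tasks of the same column are $U$-adjacent.

**Definition 4** A *cluster* of $U$ is a nonempty set $C\subseteq\mathcal R(U)$ that is connected by rival pairs and $U$-adjacent pairs, and in which every task has a rival in $C$.

A cluster of $U$ is also a cluster of every packing that contains $U$. From now on, put
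$$\mu=8d^2\sqrt k,\qquad s=\lceil\log_2(2m^2)\rceil .$$

**Lemma 2** *A solution has at most $m\mu^t$ clusters of size $t$.*

**Proof.** A task has at most $d^2$ rivals and at most $2dk\le d^2k$ adjacent tasks. In a cluster of size $t$, the rival pairs form at most $t/2$ components. The cluster therefore has a spanning tree in which fewer than $t/2$ edges are not rival pairs.

Such a tree is specified by its root ($m$ choices), its shape as a plane tree (at most $4^t$), the type of each edge (at most $2^t$), and the new endpoint of each edge (at most $d^{2t}k^{t/2}$ in total). □

For $q\in\{2,3\}$, consider the following property of the errors.

> $(\mathrm S_q)$ Every cluster $C$ of $\boldsymbol x^\star$ with $|C|\ge s$ satisfies $|C\cap E|<|C|/q$.

**Lemma 3** *If $\varepsilon\le(4\mu)^{-q}$, then $(\mathrm S_q)$ holds with probability at least $1-1/m$.*

**Proof.** A fixed set of size $t$ contains at least $t/q$ errors with probability at most $2^t\varepsilon^{t/q}\le(2\mu)^{-t}$. By Lemma 2, the property fails with probability at most $m\sum_{t\ge s}2^{-t}\le1/m$. □

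Note that $(4\mu)^{2}=2^{10}d^4k$ and $(4\mu)^{3}=2^{15}d^6k^{3/2}$.

### 3.3 Growing an exchange

Let $\boldsymbol x$ be a solution, $U$ a packing and $r\in\mathrm{Ch}(U)$. The *mates* of $r$ are:

- **M1** the predecessor in $\boldsymbol x$ of $\sigma_U(r)$, if $\sigma_U(r)\neq\bot$;
- **M2** the predecessor in $U$ of $\sigma_{\boldsymbol x}(r)$, if $\sigma_{\boldsymbol x}(r)\ne\bot$;
- **M3** the nearest changed tasks before and after $r$ in its column of $U$, if they exist.

We call M1 *pending* if that mate is not covered by $U$, and M2 *pending* if $\sigma_{\boldsymbol x}(r)$ is not covered by $U$. In both cases, the uncovered task is next to a covered task in a basic column. Once $U$ is extended by a column covering it, the mate is a task of the new column. Mates that are not pending stay the same when $U$ is extended.

Since $r$ is changed, at least one of M1 and M2 applies. By uniqueness of predecessors, a nonpending mate of either type is a changed task and a rival of $r$.

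Now let $r'$ be the M3 mate that follows $r$. The tasks strictly between them are unchanged, so $\sigma_U(r)$ and $r'$ lie in one basic column. Hence $r$ and $r'$ are both $U$-adjacent and $\boldsymbol x$-adjacent.

**Lemma 4** *Let $C\subseteq\mathrm{Ch}(U)$ be obtained from one task by repeatedly adding mates, and suppose that every column of $U$ meets $C$.*

*(i) If every task of $C$ has a rival in $C$, then $C$ is a cluster of both $\boldsymbol x$ and $U$.*

*(ii) If $C$ is* closed, *meaning that no mate of its tasks is pending or outside $C$, then $U$ is an exchange and $C=\mathrm{Ch}(U)$.*

*Moreover, $\mathrm{Ch}(K)$ is a cluster of $\boldsymbol x$ for every exchange $K$ at $\boldsymbol x$.*

**Proof.** Statement (i) follows from the preceding observations.

For (ii), rule M3 gives $C=\mathrm{Ch}(U)$. We show that $\mathcal R(U)$ is closed under successors and predecessors in $\boldsymbol x$. Let $r$ be covered and $\sigma_{\boldsymbol x}(r)\neq\bot$. Then $\sigma_{\boldsymbol x}(r)$ is covered, either because $r$ is unchanged or because M2 is not pending. Next, let $u$ be covered and not a source, and let $r$ be its predecessor in $U$. The predecessor of $u$ in $\boldsymbol x$ is $r$ if $r$ is unchanged, and the M1 mate of $r$ otherwise. Thus $U$ is compatible. Its columns are nonbasic because they meet $C$.

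Let $U'\subseteq U$ be nonempty and compatible. Then $\mathcal R(U')$ is a union of columns of $U$ and also a union of basic columns, so it does not separate a task from its mates. It meets $C$, hence contains $C$, and $U'=U$. This proves (ii).

Finally, let $K$ be an exchange. Since $K$ is compatible, no mate is pending. Generate a closed set $C$ from one changed task. By (ii), the columns of $K$ that meet $C$ form an exchange, which must be $K$. Hence $C=\mathrm{Ch}(K)$, and (i) applies. □

## 4 Closing the integrality gap with cutting planes

Two solutions cannot both agree with the hint at a task where they differ. Hence, on any large exchange, one of them disagrees with the hint on at least half of the changed tasks. We cut off the packings that behave in this way.

### 4.1 The relaxation

**Definition 5** A packing $U$ is *rejected* if it has a cluster $C$ with $|C|\ge s$ and $|C\cap D(U)|\ge|C|/2$.

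Every packing that contains a rejected packing is rejected. Property $(\mathrm S_2)$ says exactly that $\boldsymbol x^\star$ is not rejected.

Let $\mathcal U$ consist of the empty packing and of all packings of at most $s+1$ columns whose tasks induce a weakly connected subgraph of the network. The program $\mathrm{LP}(\tau)$ has a variable $z_U\ge0$ for each $U\in\mathcal U$. It minimizes $\boldsymbol c^T\boldsymbol x$, where $x_j=z_{\{j\}}$, subject to $z_\emptyset=1$ and
$$z_U=\sum_{j\ni r,\ j\cap\mathcal R(U)=\emptyset}z_{U\cup\{j\}},\tag{1}$$
$$z_U=0\quad\text{if }U\text{ is rejected}.\tag{2}$$
Equation (1) is imposed for $U=\emptyset$ and every $r$, which gives $\boldsymbol A\boldsymbol x=\boldsymbol 1$. It is also imposed whenever $1\le|U|\le s$ and $r$ is an uncovered task joined by an arc to $\mathcal R(U)$.

A task lies in at most $k^2d^k$ columns, so a column is joined by arcs to at most $2k^3d^{k+1}$ others. Counting spanning trees as in Lemma 2 gives $|\mathcal U|=m^{O(k\log d)}$. Rejection is tested by inspecting the at most $2^{k(s+1)}$ subsets of $\mathcal R(U)$. Thus $\mathrm{LP}(\tau)$ is built and solved in polynomial time for fixed $k$ and $d$.

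### 4.2 All directions are combinations of integral directions

**Proposition 1** *Let $\bar{\boldsymbol x}$ be a solution that is not rejected. Then $\bar{\boldsymbol x}$ extends to a feasible point of $\mathrm{LP}(\tau)$. Moreover, every feasible point satisfies*
$$\boldsymbol x=\bar{\boldsymbol x}+\sum_Kz_K\boldsymbol\delta^K,\tag{3}$$
*where the sum is over the exchanges at $\bar{\boldsymbol x}$ that belong to $\mathcal U$.*

**Proof.** Setting $z_U=1$ for $U\subseteq\bar{\boldsymbol x}$, and $z_U=0$ otherwise, gives a feasible point.

Now take any feasible point and a nonbasic column $j$. We build a tree whose nodes are pairs $(U,C)$ as in Lemma 4. The root is $(\{j\},\{r_0\})$, where $r_0$ is a changed task of $j$. A node is *terminal* if

- (a) $C$ is closed, or
- (b) $|C|\ge s$ and every task of $C$ has a rival in $C$.

At any other node, select a mate that is pending or outside $C$. If some task has no rival in $C$, select an M1 or M2 mate of that task. If the selected mate is not pending, the only child is obtained by adding it to $C$. If it is pending, let $r$ be the corresponding uncovered task. There is then one child for each column that covers $r$ and is disjoint from $\mathcal R(U)$. That column is added to $U$, and the resulting mate is added to $C$.

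At every node, at most one task of $C$ lacks a rival in $C$. If one does, then none does at the children. It follows that a nonterminal node has $|C|\le s$. Every column of $U$ meets $C$, so $|U|\le s$ there, and (1) applies at each branching. Hence
$$x_j=\sum_{(U,C)\text{ terminal}}z_U .$$

Consider a terminal node satisfying (b). By Lemma 4, $C$ is a cluster of both $\bar{\boldsymbol x}$ and $U$. Since $\bar{\boldsymbol x}$ is not rejected, it agrees with the hint on more than half of $C$. All tasks of $C$ are changed, so $U$ disagrees with the hint on those tasks. Thus $U$ is rejected and $z_U=0$.

At the remaining terminal nodes, $U$ is an exchange containing $j$, by Lemma 4. Distinct terminal nodes have distinct packings, because they cover some task by different columns.

Conversely, let $K\in\mathcal U$ be an exchange with $j\in K$ and $z_K>0$. Descend the tree by always choosing a column of $K$. This is possible because each task used for branching shares a basic column with a covered task, and so lies in $\mathcal R(K)$. We reach a terminal node with $U\subseteq K$. It does not satisfy (b), since otherwise $K$ would be rejected. So $U$ is an exchange, and $U=K$ by minimality.

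Therefore $x_j=\sum_{K\ni j}z_K$ for every nonbasic $j$. The difference between the two sides of (3) thus vanishes on the nonbasic columns, and it lies in the kernel of $\boldsymbol A$. Since the basic columns are linearly independent, it is zero. □

**Theorem 1** *Consider a $(k,d)$-instance and a hint of error rate at most $1/(2^{10}d^4k)$. With probability at least $1-1/m$, the following hold.*

*(i) Every inequality that is valid for SPP and tight at $\boldsymbol x^\star$ is valid for $\mathrm{LP}(\tau)$.*

*(ii) The optimal values of $\mathrm{LP}(\tau)$ and SPP are equal.*

*(iii) If $\boldsymbol x^\star$ is the only optimal solution of SPP, every optimal point of $\mathrm{LP}(\tau)$ has $\boldsymbol x=\boldsymbol x^\star$.*

**Proof.** By Lemma 3, we may assume $(\mathrm S_2)$ and apply Proposition 1 at $\boldsymbol x^\star$. A valid inequality $\boldsymbol\alpha^T(\boldsymbol x-\boldsymbol x^\star)\le0$ has $\boldsymbol\alpha^T\boldsymbol\delta^K\le0$ for every exchange $K$, so (3) gives (i). Taking $\boldsymbol\alpha=-\boldsymbol c$ gives (ii), since $\boldsymbol x^\star$ is feasible. Under uniqueness, every $\boldsymbol c^T\boldsymbol\delta^K$ is positive, which gives (iii). □

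## 5 An integral simplex anchored at the initial solution

ISUD divides the cost of a direction by the total weight of the entering columns. We divide it instead by the net loss of agreement with the *initial* solution. Let $h_j=|D(\{j\})|$, so that $\boldsymbol h^T\boldsymbol x=|D(\boldsymbol x)|$.

### 5.1 Efficient solutions

A solution is *efficient* if every solution with strictly fewer disagreements has strictly larger cost. For $\lambda>0$, every minimizer of $(\boldsymbol c+\lambda\boldsymbol h)^T\boldsymbol x$ is efficient.

**Lemma 5** *Let $\boldsymbol x$ be efficient, and let $K\subseteq\boldsymbol x$ be an exchange at $\boldsymbol x^\star$. Then*
$$|\mathrm{Ch}(K)\setminus E|\le|\mathrm{Ch}(K)\cap D(\boldsymbol x)|\le|\mathrm{Ch}(K)\cap E| .$$

**Proof.** The first inequality holds because $\mathrm{Ch}(K)\setminus E\subseteq D(\boldsymbol x)$. Optimality of $\boldsymbol x^\star$ gives $\boldsymbol c^T\boldsymbol\delta^K\ge0$, so the solution $\boldsymbol x-\boldsymbol\delta^K$ costs no more than $\boldsymbol x$. It therefore has at least as many disagreements as $\boldsymbol x$, which is the second inequality. □

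**Proposition 2** *Assume $(\mathrm S_3)$. If $K$ is an exchange at $\boldsymbol x$, and both $\boldsymbol x$ and $\boldsymbol x'=\boldsymbol x+\boldsymbol\delta^K$ are efficient, then $|\mathrm{Ch}(K)|<s$.*

**Proof.** Decompose $\boldsymbol x-\boldsymbol x^\star$ and $\boldsymbol x'-\boldsymbol x^\star$ into exchanges at $\boldsymbol x^\star$, and join two of these exchanges when they cover a common task. Every task of $\mathrm{Ch}(K)$ is changed by one of them. Choose a component that changes some task of $\mathrm{Ch}(K)$. Let $T$ be the set of tasks it covers, and $Q$ the union of its changed sets.

A column of $\boldsymbol x$ or $\boldsymbol x'$ that meets $T$ either belongs to an exchange of the component or is a column of $\boldsymbol x^\star$. In both cases it lies inside $T$. So $T$ is a union of columns of $\boldsymbol x$, and also of $\boldsymbol x'$. Minimality of $K$ gives $\mathcal R(K)\subseteq T$, and hence $\mathrm{Ch}(K)\subseteq Q$.

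By Lemma 4, each changed set in the component is a cluster of $\boldsymbol x^\star$. Two joined exchanges cover a common column of $\boldsymbol x^\star$, and both changed sets meet that column by Lemma 1. Thus $Q$ is a cluster of $\boldsymbol x^\star$.

Within each of the two decompositions, the changed sets are disjoint. Summing Lemma 5 over the component therefore gives $|Q\setminus E|\le2|Q\cap E|$. By $(\mathrm S_3)$, $|Q|<s$. □

### 5.2 Algorithm

> **Algorithm 1: Anchored integral simplex**
>
> **Input:** a solution $\boldsymbol x^0$, which defines the hint $\tau=\sigma_{\boldsymbol x^0}$ and the vector $\boldsymbol h$.
>
> 1. Set $\boldsymbol x\leftarrow\boldsymbol x^0$.
> 2. List the exchanges $K$ at $\boldsymbol x$ with $|\mathrm{Ch}(K)|<s$, $\boldsymbol c^T\boldsymbol\delta^K<0$ and $\boldsymbol h^T\boldsymbol\delta^K>0$.
> 3. If there is none, return $\boldsymbol x$.
> 4. Choose one that minimizes $\boldsymbol c^T\boldsymbol\delta^K/\boldsymbol h^T\boldsymbol\delta^K$, set $\boldsymbol x\leftarrow\boldsymbol x+\boldsymbol\delta^K$, and go to Step 2.

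An exchange is determined by its changed set, which is a cluster, and by one of at most $d$ new successors for each changed task. With the encoding of Lemma 2, Step 2 examines at most $m(d\mu)^s=m^{O(\log(dk))}$ candidates. There are at most $m$ augmentations, since each one increases $\boldsymbol h^T\boldsymbol x$. Hence the algorithm always runs in polynomial time for fixed $k$ and $d$. By Lemma 1, it visits adjacent integer vertices of decreasing cost.

**Theorem 2** *Let $\boldsymbol x^0$ be a solution of a $(k,d)$-instance whose successor map has error rate at most $1/(2^{15}d^6k^{3/2})$. With probability at least $1-1/m$, Algorithm 1 returns an optimal solution after at most $|E|$ augmentations.*

**Proof.** By Lemma 3, we may assume $(\mathrm S_3)$. We show by induction that the current solution $\boldsymbol x$ minimizes $\boldsymbol c+\lambda\boldsymbol h$ over all solutions, for some $\lambda>0$. This holds at $\boldsymbol x^0$ for large $\lambda$, since $\boldsymbol x^0$ is the only solution with no disagreement.

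Suppose that $\boldsymbol x$ is not optimal. By Lemma 1, some exchange at $\boldsymbol x$ has negative cost. Every exchange satisfies $(\boldsymbol c+\lambda\boldsymbol h)^T\boldsymbol\delta^K\ge0$, so those of negative cost have $\boldsymbol h^T\boldsymbol\delta^K>0$. Define
$$\lambda'=\max\left\{-\frac{\boldsymbol c^T\boldsymbol\delta^K}{\boldsymbol h^T\boldsymbol\delta^K}\ \middle|\ \boldsymbol c^T\boldsymbol\delta^K<0\right\}\in(0,\lambda],$$
where the maximum is over exchanges of all sizes.

Then $(\boldsymbol c+\lambda'\boldsymbol h)^T\boldsymbol\delta^K\ge0$ for every exchange. If $K$ has negative cost, this follows from the definition of $\lambda'$. Otherwise, the inequality holds for the parameters $0$ and $\lambda$, and hence between them. By Lemma 1, $\boldsymbol x$ minimizes $\boldsymbol c+\lambda'\boldsymbol h$. So does $\boldsymbol x+\boldsymbol\delta^K$ for every $K$ that attains the maximum.

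Both solutions are efficient, so Proposition 2 shows that every such $K$ is listed in Step 2. Step 4 selects one of them, and the induction continues.

The algorithm therefore stops only at an optimal solution. That solution is efficient, so it has at most $|E|$ disagreements, which bounds the number of augmentations. □

### 5.3 Hints that are not solutions

**Corollary 1** *For fixed $k$ and $d$, and any hint of error rate at most $1/(2^{15}d^6k^{3/2})$, an optimal solution of a $(k,d)$-instance is found in polynomial time with probability at least $1-1/m$.*

**Proof.** Assume $(\mathrm S_3)$. Solve $\mathrm{LP}(\tau)$ with costs $M^2c_j+Mh_j+2^j$, where $M=2^{n+1}(m+1)$. For these costs SPP has a unique optimum $\hat{\boldsymbol x}$, which is efficient and optimal for $\boldsymbol c$. By Proposition 1, it suffices to show that $\hat{\boldsymbol x}$ is not rejected.

Suppose that a cluster $C$ of $\hat{\boldsymbol x}$ has $|C|\ge s$ and $|C\cap D(\hat{\boldsymbol x})|\ge|C|/2$. Let $Q$ be the union of $C$ and of the sets $\mathrm{Ch}(K)$, over the exchanges $K\subseteq\hat{\boldsymbol x}$ at $\boldsymbol x^\star$ that cover a task of $C$.

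We claim that $Q$ is a cluster of $\boldsymbol x^\star$. By Lemma 1(ii), a task that lies in $\mathcal R(K)$, or has an out-neighbour there, is equal or $\boldsymbol x^\star$-adjacent to a task of $\mathrm{Ch}(K)$. So each added set is attached to $C$. Also, each $\hat{\boldsymbol x}$-adjacent pair in $C$ is either $\boldsymbol x^\star$-adjacent or connected through one of the added sets. The claim follows from Lemma 4.

On the tasks of $Q$ outside the added sets, $D(\hat{\boldsymbol x})$ and $E$ coincide. Lemma 5 thus gives $|Q\cap D(\hat{\boldsymbol x})|\le|Q\cap E|$. Every task of $Q\setminus E$ lies in $Q\cap D(\hat{\boldsymbol x})$ or in $C\setminus D(\hat{\boldsymbol x})$, and the second set is no larger than the first. Hence $|Q\setminus E|\le2|Q\cap E|$, which contradicts $(\mathrm S_3)$. □

### 5.4 General 0/1 programs

**Theorem 3** *Fix $\Delta\ge2$. Consider a 0/1 linear program with $n$ variables, each sharing a constraint with at most $\Delta$ others, and let $\boldsymbol x^\star$ be an optimal solution. Let $\boldsymbol y\in\{0,1\}^n$ be random, and suppose that $E=\{i\mid y_i\ne x_i^\star\}$ satisfies $\Pr[S\subseteq E]\le(16\Delta)^{-3|S|}$ for all $S$. Then an optimal solution is found from $\boldsymbol y$ in polynomial time, with probability at least $1-1/n$.*

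**Proof.** Let $f(\boldsymbol x)$ be the cost plus $\|\boldsymbol c\|_1+1$ times the number of violated constraints. Its minimizers over $\{0,1\}^n$ are the optimal solutions. Let $h(\boldsymbol x)$ be the Hamming distance to $\boldsymbol y$.

Join two variables when they share a constraint. Take the clusters to be the connected sets, and the exchanges to be the flips of connected sets. When any set is flipped, the changes in $f$ and $h$ are additive over its components. This replaces Lemma 1(i), and Lemma 5 follows as before. There are at most $n(4\Delta)^t$ clusters of size $t$, so Lemma 3 gives $(\mathrm S_3)$ with $\mu=4\Delta$ and $m=n$.

Let $\boldsymbol x$ and $\boldsymbol x'$ be efficient and differ by one exchange. Let $B$ and $B'$ be the sets on which they differ from $\boldsymbol x^\star$. The exchange lies in one component $Q$ of $B\cup B'$, and $Q$ is a union of components of $B$ and of $B'$. Hence $|Q\setminus E|\le2|Q\cap E|$ and $|Q|<s$. This replaces Proposition 2. The proof of Theorem 2 now applies to $f+\lambda h$, starting from $\boldsymbol y$. □

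## 6 Hardness above the threshold

**Theorem 4** *Let $k\ge2400$ and $\varepsilon=1200/k$. Suppose that a randomized polynomial algorithm returns the optimal value with probability at least $2/3$, for every $(k,2)$-instance with 0/1 costs, every optimal solution $\boldsymbol x^\star$, and every hint with independent entries and error rate at most $\varepsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We construct instances for which the hint can be simulated without knowing an optimal solution. The reduction starts from the following problem.

> **COL** Given a graph $\Gamma$ on $\{1,\dots,\nu\}$ and a marked edge whose deletion leaves a 3-colourable graph, decide whether $\Gamma$ is 3-colourable.

A bounded-error algorithm for COL decides 3-colourability. It suffices to amplify its success probability and insert the edges of a graph one at a time, stopping at the first negative answer.

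### 6.1 A labelling problem on a grid

Let $L=\nu+10$ and $\mathcal B=\{0,\dots,\nu L\}^2\times\{0,\dots,L\}$. Write $e_1,e_2,e_3$ for the unit vectors, and measure distances in the maximum norm. The *wire* of a vertex $u$ consists of

- the points $(a,uL,0)$ and $(uL,a,L)$, for $L\le a\le\nu L$;
- the points $(uL,wL,b)$ for $1\le b\le L$, where $w=u$ or $w$ is a neighbour of $u$ with $w<u$.

The wires are disjoint and connected. For an edge $wu$ with $w<u$, the pair of points $(uL,wL,0)$ and $(uL,wL,1)$ is its *contact*.

**Observation 1** *A set of diameter less than $L$ meets at most two wires. If it meets two, they belong to adjacent vertices. The set then contains a point at height $0$ and a point at positive height on the vertical line through the contact of that edge.*

Indeed, points of different wires are at distance at least $L$ if both have height $0$, or if both have positive height. A wire point of positive height that is within distance less than $L$ of a point $(a,wL,0)$ must have the form $(uL,wL,b)$.

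The *label* of a point $g$ consists of a permutation $\pi_{g,i}$ of $\{1,2,3\}$ for each $i$ with $g+e_i\in\mathcal B$, and of a colour $\kappa_g$ if $g$ lies on a wire. There are at most $648$ labels, so ten bits encode one. The constraints at $g$ are:

- **G1** $\pi_{g+e_i,j}\,\pi_{g,i}=\pi_{g+e_j,i}\,\pi_{g,j}$ for every unit square with lowest corner $g$;
- **G2** $\kappa_{g+e_i}=\pi_{g,i}(\kappa_g)$ if $g$ and $g+e_i$ lie on the same wire;
- **G3** $\kappa_{g+e_3}\ne\pi_{g,3}(\kappa_g)$ if $g$ and $g+e_3$ form a contact.

For the marked edge only, G3 may be violated at cost $1$.

Under G1, the product of the permutations along a monotone path from the origin to $g$ does not depend on the path. Hence G1 and G2 hold exactly when there are permutations $\gamma_g$ and a map $\chi:\{1,\dots,\nu\}\to\{1,2,3\}$ such that
$$\pi_{g,i}=\gamma_{g+e_i}\gamma_g^{-1},\qquad\kappa_g=\gamma_g(\chi(u))\ \text{ on the wire of }u.\tag{4}$$
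Constraint G3 then says that $\chi$ is a proper colouring. The minimum cost is therefore $0$ if $\Gamma$ is 3-colourable, and $1$ otherwise.

### 6.2 The set partitioning instance

Let $\ell=\lfloor(k-61)/120\rfloor$, so that $\varepsilon\ell\ge10(1-180/k)>9$. Create one crew for each point of $\mathcal B$, with its own source task.

For each grid edge $(g,g+e_i)$ and each of the ten bits of the label of $g+e_i$, create a *ladder* shared by the crews $g$ and $g+e_i$. A ladder has layers $0,\dots,2\ell$. Each layer has two tasks, one in the *lane* of each crew. Two consecutive layers are joined by all four arcs and form a *switch*.

Fix a total order on the ladders. A path of crew $g$ starts at its source and traverses all its ladders in that order, entering and leaving each in its own lane. We add the arcs needed to link them. The path *reads* the bit $1$ in a ladder if it is in the other lane at layer $\ell$, and $0$ otherwise.

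The path is a column if the bits it reads encode labels, all copies of the label of $g$ agree, and the constraints at $g$ hold, except possibly G3 for the marked edge. Its cost is $1$ if it violates that constraint, and $0$ otherwise. No ladder carries the label of the origin, so there we require the constraints to hold for some label. The origin lies on no wire.

A crew has at most $60$ ladders, so a column has at most $120\ell+61\le k$ tasks. The network is acyclic with in-degrees and out-degrees at most $2$. Each crew has at most $2^k$ columns. We thus obtain a $(k,2)$-instance of polynomial size.

In a solution, each switch is either straight or crossed, and the two crews of a ladder read the same bit. In each half of a ladder, the number of crossed switches has the parity of that bit. Conversely, any feasible labelling, with any choice of switch states having these parities, gives a solution of the same cost. So the optimal value answers COL.

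### 6.3 Simulating the hint

**Proof of Theorem 4.** Define a random optimal solution $X$ as follows. Fix a colouring $\chi$ of minimum cost. Choose the $\gamma_g$ independently and uniformly, and define the labels by (4). In each half-ladder, choose the switch states independently of the other half-ladders, and uniformly subject to their parity.

Given $X$, let each task with two out-neighbours receive the wrong one as its hint, independently with probability $\varepsilon$. Every other task receives its true successor, which is the same in all solutions. The assumed algorithm succeeds with probability at least $2/3$ for each value of $X$, and hence on average.

*What the hint reveals.* Call a switch *blank* if exactly one of its two hints is wrong. Both hints then point to the same task, and that task is uniformly distributed whatever the state of the switch. Switches are blank independently of each other and of $X$, each with probability $2\varepsilon(1-\varepsilon)\ge\varepsilon$. A nonblank switch displays its state, reversed with probability $\varepsilon^2/(\varepsilon^2+(1-\varepsilon)^2)$.

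If a half-ladder has a blank switch, the states of its nonblank switches are independent and uniform, whatever bit it carries. Call a point *exposed* if one of the at most $60$ half-ladders carrying its label has no blank switch. Given the set of blank switches, the hint can therefore be sampled from the labels of the exposed points alone. Points are exposed independently, each with probability at most
$$60(1-\varepsilon)^\ell\le60\exp(-9)<p:=1/100 .$$

*The simulator.* First sample the blank switches. Join exposed points at distance $1$, and call the components *islands*. For each island, draw fresh uniform permutations $\gamma_g$. Give distinct colours to the wires it meets, or arbitrary colours if it meets more than two. Compute the labels of the island by (4), and then sample the hint. None of this uses $\chi$.

The label of $g$ depends only on the permutations at $g$ and at the points $g+e_i$. So distinct islands involve disjoint sets of permutations, and their true labels are independent.

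Suppose that an island meets at most two wires, and that $\chi$ gives these wires distinct colours. The simulated colours then differ from the true ones by a fixed permutation $\rho$. Replacing every $\gamma_g$ by $\gamma_g\rho$ preserves the uniform distribution and all the $\pi_{g,i}$. Hence the simulated labels of that island have exactly the true distribution.

*The simulation error.* By Observation 1, the simulation can be wrong in only two cases.

In the first, some island has diameter at least $L$. It then contains a path of $L+1$ distinct exposed points. This has probability at most $|\mathcal B|\,26^Lp^{L+1}\le2L^5(0.26)^Lp\le p$, since $L\ge12$.

In the second, an island of smaller diameter meets both wires of the marked edge. Then, for some $b\ge1$, a path of $b+1$ distinct exposed points starts at height $b$ on the vertical line through its contact. This has probability at most $\sum_{b\ge1}26^bp^{b+1}<p$.

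The simulated hint is thus within total variation distance $1/50$ of the true one. On the simulated hint, the algorithm answers COL correctly with probability at least $2/3-1/50>0.6$. Independent repetitions give $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 7 Conclusions

For $(k,d)$-instances with $d$ fixed, Theorems 1 and 4 determine, up to a constant factor, the error rate at which the optimal value becomes computable in polynomial time. That rate is $\Theta(1/k)$. Below it, with high probability, a polynomial family of constraints built from the hint implies all primal cuts at an optimal solution that the algorithm does not know. At rates of order $k^{-3/2}$, anchoring the normalization at the initial solution prevents the irreversible early moves discussed in [15].

These results have three limits.

1. When there are several optimal solutions, we produce one only at rates of order $k^{-3/2}$. The range up to $1/k$ remains open. The hints used in Theorem 4 need not be solutions, so the exact threshold for hints given by an initial solution is also open.
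2. The guarantees are conditional on the quality of the hint. The algorithms give no independent certificate of optimality.
3. The constants are far from practical, the degrees of the polynomials depend on $k$ and $d$, and Algorithm 1 finds its directions by enumeration. The theorems therefore do not cover the benchmark of [15].

The two families in that benchmark have about $9$ and $40$ tasks per column, and both start with roughly two to five wrong links per column. This is consistent with the scaling found here. Using the anchored normalization inside the complementary problem of ISUD is a natural next experiment.
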